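# Elementary Proofs of Forward Motion Prediction and Almost Global Pose Convergence for Dual-Headway Unicycle Control

Claude

*Autonomous unpublished manuscript*

**Abstract**—A mobile robot can use a feedback controller near obstacles only if it knows where the controller leads and how much room it needs on the way. The dual-headway unicycle controller of İşleyen, Kadu, van de Molengraft, and Arslan offers both guarantees: convergence to a goal pose, and a shrinking convex hull and ball that contain the remaining forward motion. In this paper, we give a short, self-contained proof of these guarantees for positive headway and tailway coefficients whose sum is less than one. Motion prediction follows from repeated use of one scalar sign rule. Convergence, from every pose of the forward control domain and from almost every other pose, follows from the polar coordinates of the headway point. The prediction bounds require an initial pose with nonnegative linear velocity that does not face away from the goal. The second condition is automatic when the tailway coefficient is at most the headway coefficient, as the original proof implicitly assumes. We show that the bounds fail to be nested whenever it is violated. Hence, our proof covers every instance in which the original prediction statement is true.

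## I. Introduction

Docking and parking require a wheeled robot to arrive at a prescribed place with a prescribed heading. A planner that builds such maneuvers from local feedback policies must check many candidate motions for collisions. These checks are cheap if each motion is known to stay in a simple convex set. The safety of the plan then rests on the proof of that bound, which should therefore be easy to verify.

İşleyen et al. [1] obtain such a bound by letting the robot follow a headway point, which in turn pursues a tailway point behind the goal. Their main result is that the robot converges to the goal pose and, under forward motion, stays in the shrinking convex hull of these four points. In this paper, we reprove this result without differentiating the tailway point and without any set-invariance theorem.

### A. Motivation and Related Literature

*1) Unicycle Pose Convergence:* Polar coordinates of the robot position are a classical tool for unicycle control [3], [4] and remain in active use [5]. They have also been applied to an auxiliary point of a surface vessel [6]. In adaptive headway position control, which has no tailway point, convergence follows from the decreasing distance between the headway point and the goal [2, Prop. 1]. The dual-headway analysis in [1], which is the only earlier one known to us, instead studies the vector from the headway point to the tailway point. Both ends of this vector move, so the velocity control law enters its derivative. We return to the distance used in [2] and add the corresponding polar angle. Each of the two satisfies a scalar equation from which its limit can be read off.

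*2) Unicycle Motion Prediction:* The convex bounds in [1], [2] are established with Nagumo's subtangentiality condition [7]. We keep the geometric order of the argument in [1]: forward motion persists, the distance to the goal decreases, and then the tailway point, the headway point, and the robot are confined in turn. We also keep its algebraic reason for distance decay when the tailway coefficient is at most the headway coefficient. Every invariance step, however, becomes the same integrating-factor argument. Invariance of a convex hull under averaging dynamics is familiar from consensus theory [8], [9], and testing it one half-plane at a time is standard.

### B. Contributions and Organization of the Paper

Let $a>0$ and $b>0$ be the headway and tailway coefficients. We assume $a+b<1$, whereas the alignment and prediction results of [1] assume $2a+b<1$. Our contributions are the following.

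- We derive the prediction bounds [1, Props. 6 and 7] from one sign rule. For $b\le a$, this covers the entire forward and backward control domains. For $b>a$, it covers the poses in these domains whose direction of travel does not point away from the goal.
- We derive exponential position convergence from every initial pose, and orientation convergence from the whole forward domain and from almost every initial pose.
- We show that the restriction for $b>a$, which is absent from the statement in [1], cannot be removed.

Table I summarizes the simplifications. No result of [1] is used in our proofs.

**Table I. Ingredients of the two proofs**

| Claim | Argument in [1] | Argument here |
|---|---|---|
| Position convergence | Decay estimate for the headway–tailway distance (Lem. 1, Prop. 1) | Radial equation of the headway point |
| Orientation convergence | Finite-time switching and two coupled projection-matrix identities (Props. 2, 5) | Angular equation and a scalar equation for $\cos\theta$, plus a uniqueness argument for the null set |
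| Motion prediction | Boundary derivative, distance decay, and Nagumo's theorem (Props. 3, 4, 6) | One sign rule and distance decay |

Section II presents the controller and the main theorem. Section III shows that its restrictions are needed, and Section IV concludes. The proofs are in Appendix I, where Parts A–C form the complete proof of the main theorem.

## II. Dual-Headway Unicycle Control and Motion Prediction

### A. Unicycle Model and Dual-Headway Controller

Write $u(\theta)=(\cos\theta,\sin\theta)$ and $n(\theta)=(-\sin\theta,\cos\theta)$, abbreviated as $u$ and $n$ at the robot's orientation. A kinematic unicycle with position $x\in\mathbb R^2$ and orientation $\theta\in\mathbb R/2\pi\mathbb Z$ obeys
$$\dot x=vu,\qquad \dot\theta=\omega .$$
Fix a goal pose $(x^*,\theta^*)$, let $u^*=u(\theta^*)$, and fix constants $a,b,k>0$ with $a+b<1$. These constants are $\kappa_{\mathrm h},\kappa_{\mathrm t}^*,\kappa_{\mathrm r}$ in [1]. With $r=\|x-x^*\|$, the headway point, the tailway point, and their difference are
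$$h=x+aru,\qquad z=x^*-bru^*,\qquad w=z-h .$$
We use two components along the robot's heading,
$$p=w\cdot u,\qquad g=(x^*-x)\cdot u .$$
The dual-headway controller of [1] is defined for $x\ne x^*$ by
$$v=\frac{k\,p}{1-ag/r},\qquad \omega=\frac{k\,w\cdot n}{ar}. \tag{1}$$
Since $|g|\le r$, the controller is smooth there and $v$ is a positive multiple of $p$. Thus $p\ge0$ means forward motion, and $g\ge0$ means that the robot does not face away from the goal.

We have $\dot r=-vg/r$, so $\dot h=(v+a\dot r)u+ar\omega n=kw$. The closed loop therefore satisfies
$$\dot x=\frac{v}{ar}\,(h-x),\qquad \dot h=k\,(z-h),\qquad \dot r=-\frac{vg}{r}. \tag{2}$$

The forward control domain of [1] is
$$\mathcal D=\{(x,\theta): x\neq x^*,\ \ p\ge0,\ \ w\cdot u^*>-\|w\|\}.$$
The two prediction sets are
$$K(t)=\operatorname{conv}\bigl(x(t),h(t),z(t),x^*\bigr),\qquad B(t)=\{y:\|y-x^*\|\le r(t)\}.$$

### B. Headway Polar Dynamics and Sign Preservation

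A rigid motion and a rescaling of time reduce every claim to the case
$$x^*=0,\qquad\theta^*=0,\qquad k=1 .$$
We use this normalization in the two lemmas and in all proofs. Define the polar coordinates $(R,\varphi)$ of the headway point, and a ratio $q$, by
$$-h=R\,u(\varphi),\qquad R=\|h\|,\qquad q=R/r .$$
The triangle inequality gives $b<1-a\le q\le1+a$. By the definition of $w$,
$$w/r=q\,u(\varphi)-b\,u^* . \tag{3}$$
Since $q>b$, the vector $w$ never vanishes, and it is opposite to $u^*$ exactly when $\varphi=\pi$. Hence $\mathcal D=\{p\ge0,\ \varphi\ne\pi\}$.

**Lemma 1** (Headway Polar Dynamics). *Every trajectory with $x(0)\ne0$ exists for all $t\ge0$, never reaches the goal position, and satisfies*
$$\dot R=-\Bigl(1-\frac bq\cos\varphi\Bigr)R<0,\qquad \dot\varphi=-\frac bq\sin\varphi . \tag{4}$$

*Proof.* See Appendix I-A. ∎

All invariance claims will come from the following *sign rule*. For a continuously differentiable scalar function $f$ and a continuous function $c$ on $[t_0,\infty)$,
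$$\dot f\ge cf\ \text{ and }\ f(t_0)\ge0\quad\Longrightarrow\quad f(t)\ge0\ \text{ for all }t\ge t_0 . \tag{5}$$
It holds because $f(t)\exp(-\int_{t_0}^tc)$ is nondecreasing.

Its first application rests on a simple observation. The robot steers by gradient ascent on $p$, and it translates at a speed proportional to $p$.

**Lemma 2** (Invariance of Forward Motion). *If $p(t_0)\ge0$, then $p(t)\ge0$ for all $t\ge t_0$.*

*Proof.* See Appendix I-B. ∎

### C. Forward and Backward Motion Guarantees

We can now state the main result.

**Theorem 1** (Motion Prediction and Pose Convergence). *Let $a,b,k>0$ with $a+b<1$, and consider a trajectory of the controller (1) with $x(0)\ne x^*$.*

*(i) If $p(0)\ge0$ and $g(0)\ge0$, then for all $t'\ge t\ge0$,*
$$x(t')\in K(t')\subseteq K(t),\qquad x(t')\in B(t')\subseteq B(t). \tag{6}$$
*For $b\le a$, the condition $g(0)\ge0$ follows from $p(0)\ge0$, so (6) holds from every initial pose in $\mathcal D$.*

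*(ii) From every initial pose,*
$$r(t)\le\frac{1+a}{1-a}\,r(0)\exp\Bigl(-\frac{1-a-b}{1-a}\,kt\Bigr).$$

*(iii) From every initial pose in $\mathcal D$, and from Lebesgue-almost every initial pose, $\theta(t)\to\theta^*$ and $v(t)>0$ for all large $t$.*

*Proof.* See Appendix I-C. ∎

The backward controller of [1] uses the points $\bar h=x-aru$ and $\bar z=x^*+bru^*$, their difference $\bar w=\bar z-\bar h$, and the inputs
$$v=\frac{k\,\bar w\cdot u}{1+ag/r},\qquad \omega=-\frac{k\,\bar w\cdot n}{ar}.$$

**Corollary 1** (Backward Motion). *Theorem 1 holds for the backward controller after the following replacements: $h,z,p,g,v$ become $\bar h,\bar z,-\bar w\cdot u,-g,-v$, and $\mathcal D$ becomes the backward domain $\{\bar w\cdot u\le0,\ \bar w\cdot u^*<\|\bar w\|\}$.*

*Proof.* The substitution $(\theta,\theta^*,v)\mapsto(\theta+\pi,\theta^*+\pi,-v)$ preserves the unicycle equations and turns the backward controller into (1). ∎

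## III. Necessity of the Restrictions

### A. Restriction on Motion Prediction

Proposition 6 of [1] asserts (6) on all of $\mathcal D$ whenever $2a+b<1$. Its proof invokes [1, Prop. 4], which also requires $b\le a$. The following result shows that Theorem 1(i) omits only instances in which the assertion is false.

**Proposition 1** (Failure of Prediction When Facing Away). *Let $a,b,k>0$ with $a+b<1$.*

*(i) If $p(0)\ge0$ and $g(0)<0$, then $x(t)\notin B(0)$ and $K(t)\not\subseteq K(0)$ for all small $t>0$.*

*(ii) The domain $\mathcal D$ contains such a pose whenever $b>a$.*

*(iii) If $b=1-3a$ and $a$ is small enough, then $2a+b<1$, and some trajectory $x(t)$ starting in $\mathcal D$ even leaves $K(0)$.*

*Proof.* See Appendix I-D. ∎

Thus, for an initial pose in $\mathcal D$, statement (6) holds if and only if $g(0)\ge0$. The planner of [1] uses $a=b$, so its safety test is not affected.

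### B. Restriction on Orientation Convergence

According to [1, Prop. 2], forward motion begins in finite time unless $w$ is opposite to $u$. Theorem 1(iii) confirms this outside a null set, which is all that almost global convergence requires. There are, however, further exceptional poses.

**Proposition 2** (Perpetual Backward Motion). *For any $a,b,k>0$ with $a+b<1$, there is an initial pose at which $w$ is not opposite to $u$, and from which $v(t)<0$ for all $t\ge0$ and $\theta(t)\to\theta^*+\pi$.*

*Proof.* See Appendix I-E. ∎

## IV. Conclusions

For $a+b<1$, the guarantees of dual-headway control follow from the sign rule (5) and the polar equations (4). The first gives nested prediction sets for forward motion that does not start facing away from the goal. The second give pose convergence on the forward domain and almost everywhere else. A planner that uses $b>a$ retains the prediction guarantee by adding the test $(x^*-x)\cdot u\ge0$ to its forward domain. A natural next question is which other placements of the tailway point admit the same proof, since Lemma 2 needs only that this point is a smooth function of the robot position.

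## Appendix I. Proofs

### A. Proof of Lemma 1

By (2),
$$\frac{d}{dt}\bigl(R\,u(\varphi)\bigr)=h-z=-R\,u(\varphi)+br\,u^* .$$
The components of this equation along $u(\varphi)$ and $n(\varphi)$ give (4). Since $b<q$, we have $-2R\le\dot R<0$. On bounded time intervals, $R$ and $r=R/q$ therefore stay bounded and bounded away from zero. The pose stays in a compact subset of $\{x\ne0\}$, where the closed loop is smooth, so the solution extends to all $t\ge0$. ∎

### B. Proof of Lemma 2

Regard $p=(z-x)\cdot u(\theta)-ar$ as a smooth function of $(x,\theta)$. Since $z$ and $r$ do not depend on $\theta$,
$$\partial_\theta p=(z-x)\cdot n=w\cdot n=ar\omega .$$
The chain rule gives $\dot p=(\nabla_xp\cdot u)\,v+ar\omega^2$. The first term is a continuous multiple of $p$ by (1), and the second is nonnegative. Hence (5) applies. ∎

### C. Proof of Theorem 1

*1) Motion Prediction:* By Lemma 2, $p\ge0$ and $v\ge0$ at all times. We claim that $g\ge0$ at all times as well. For $b\le a$, this needs no assumption on $g(0)$, because
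$$g=p+r\,(a+b\,u^*\cdot u)\ge0 .$$
For $b>a$, differentiate the law of cosines $R^2=(1+a^2)r^2-2arg$ to obtain
$$ar\,\dot g=\bigl((1+a^2)r-ag\bigr)\dot r-R\dot R .$$
Here $\dot r$ is a continuous multiple of $g$ by (2), and $-R\dot R>0$ by (4). The claim follows from (5).

Consequently $\dot r=-vg/r\le0$, so the balls are nested.

Fix $t_0\ge0$ and an affine function $\ell$ that is nonnegative on $K(t_0)$. For $t\ge t_0$, the point $z=-bru^*$ lies on the segment from $z(t_0)$ to $0$, so $\ell(z)\ge0$. By (2) and (5),
$$\frac{d}{dt}\ell(h)=\ell(z)-\ell(h)\ge-\ell(h),\qquad\text{so}\quad\ell(h)\ge0,$$
and then
$$\frac{d}{dt}\ell(x)=\frac{v}{ar}\bigl(\ell(h)-\ell(x)\bigr)\ge-\frac{v}{ar}\,\ell(x),\qquad\text{so}\quad\ell(x)\ge0 .$$
Thus every closed half-plane that contains $K(t_0)$ contains $K(t)$. Since $K(t_0)$ is closed and convex, $K(t)\subseteq K(t_0)$. This proves (i).

*2) Position Convergence:* By (4), $\dot R\le-\bigl(1-\frac{b}{1-a}\bigr)R$. Together with $(1-a)r\le R\le(1+a)r$, this proves (ii).

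*3) Orientation Convergence on $\mathcal D$:* Consider any trajectory with $\varphi(0)\ne\pi$. Since $b/q\ge b/(1+a)$, equation (4) gives $\varphi\to0$. By (3), as $t\to\infty$,
$$w/r=\mu\,u^*+o(1),\qquad\text{where}\quad \mu=q-b\ge1-a-b>0 .$$
Put $C=\cos\theta$. Taking components along $n$ and $u$ and using (1), we get
$$a\,\dot C=\mu\,(1-C^2)+o(1),\qquad p/r=\mu\,C+o(1). \tag{7}$$
Fix $\varepsilon\in(0,1)$. At large times, $\dot C$ exceeds a positive constant whenever $|C|\le1-\varepsilon$. So $C$ can then pass through this interval at most once, and it does so in finite time. Hence $|C|\to1$, and by continuity
$$C\to1\quad\text{or}\quad C\to-1 .$$
By (7), $p$ is eventually positive in the first case and eventually negative in the second. For an initial pose in $\mathcal D$, Lemma 2 excludes the second case. This proves (iii) on $\mathcal D$.

*4) Orientation Convergence Almost Everywhere:* It remains to show that the initial poses with $\varphi(0)=\pi$ or $C\to-1$ form a null set. Taking norms in $x=-r\bigl(q\,u(\varphi)+a\,u(\theta)\bigr)$ gives
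$$q=\sqrt{1-a^2\sin^2(\varphi-\theta)}-a\cos(\varphi-\theta).$$
Thus the pose is a smooth function of $(R,\varphi,\theta)$, and it suffices to show that the set is null in these coordinates. In the time variable $s=\int_0^t dt/q$, which tends to infinity with $t$, equations (1), (3), and (4) become
$$\frac{d\varphi}{ds}=-b\sin\varphi,\qquad \frac{d\theta}{ds}=F(\varphi,\theta):=\frac qa\bigl(q\sin(\varphi-\theta)+b\sin\theta\bigr), \tag{8}$$
where $\partial_\theta F(0,\pi)=(1+a)(1+a-b)/a>0$.

Suppose two solutions have the same $\varphi(0)\ne\pi$ and both satisfy $C\to-1$. They share the function $\varphi(s)$, and we may lift their orientations to $\mathbb R$ so that $\theta_1,\theta_2\to\pi$. Since $F$ increases with $\theta$ near $(0,\pi)$, the gap $|\theta_1(s)-\theta_2(s)|$ is eventually nondecreasing. It tends to zero, so it vanishes for large $s$, and hence for all $s$ by uniqueness of solutions.

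For each $R(0)$ and each $\varphi(0)\ne\pi$, at most one $\theta(0)$ is therefore exceptional. The exceptional set is Borel because the flow is continuous, so it is null by Fubini's theorem. ∎

### D. Proof of Proposition 1

(i) If $p(0)=0$, Appendix I-B gives $\dot p(0)=ar\omega^2=\|w\|^2/(ar)>0$. So in all cases $v>0>g$ for small $t>0$. By (2), $r(t)>r(0)$, that is, $x(t)\notin B(0)$.

At time zero, the linear function $y\mapsto y\cdot u(\theta(0))$ takes the following values at the points $0,x,h,z$, in this order:
$$0<-g<-g+ar\le-g+ar+p .$$
Its maximum over $K(0)$ is thus positive and is attained at $z(0)$. The point $z(t)=\frac{r(t)}{r(0)}z(0)$ has a larger value, so it lies outside $K(0)$.

(ii) Take $\theta(0)=\pi$ and $x(0)=(a-b,\,y_0)$, where $y_0=\sqrt{1-(b-a)^2}$. Then
$$r(0)=1,\qquad h(0)=(-b,y_0),\qquad z(0)=(-b,0).$$
Since $w(0)$ is perpendicular to both $u$ and $u^*$, the pose lies in $\mathcal D$. Moreover, $g(0)=a-b<0$.

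(iii) Use the same pose with $b=1-3a$, and let subscripts denote Cartesian components. Every point of $K(0)$ has first component at least $-b$. We show that $x_1(0.1)<-b$ for small $a$. All $O(\cdot)$ estimates below are uniform on $0\le t\le1$ as $a\to0$.

By (4), $r$ stays between two positive constants independent of $a$. By (2), $h_2=y_0e^{-t}$, so $x_2=\sqrt{8a}\,e^{-t}+O(a)$. Hence $x_1$ cannot vanish, and
$$x_1=-\sqrt{r^2-x_2^2}=-r+4ae^{-2t}/r+O(a^{3/2}).$$
It follows that
$$\dot h_1=w_1=-br-x_1-ar\cos\theta=a\bigl(3r-4e^{-2t}/r-r\cos\theta\bigr)+O(a^{3/2}). \tag{9}$$
In particular, $w_1=O(a)$ and $r=-h_1+O(a)=1+O(a)$. By (1),
$$\dot\theta=-\frac{h_2}{ar}\cos\theta+O(1),$$
where $h_2/(ar)\to\infty$ uniformly as $a\to0$. For any fixed small $\delta>0$, the rate $\dot\theta$ thus tends uniformly to $+\infty$ on $\pi\le\theta\le3\pi/2-\delta$, and it is negative at $\theta=3\pi/2+\delta$ once $a$ is small. Therefore $\cos\theta(t)\to0$ as $a\to0$, for each fixed $t\in(0,1]$.

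Dominated convergence in (9) now gives
$$\frac{x_1(t)+b}{a}=\frac{h_1(t)-h_1(0)}{a}-r\cos\theta\ \longrightarrow\ \int_0^t\bigl(3-4e^{-2\tau}\bigr)\,d\tau .$$
The integrand is negative on $[0,0.1]$, which proves the claim. ∎

### E. Proof of Proposition 2

The point $(0,\pi)$ is an equilibrium of (8). Its eigenvalues are $-b<0$ and $\partial_\theta F(0,\pi)>0$, and its unstable direction is the $\theta$-axis. The stable manifold theorem [10, Sec. 2.7] states that a hyperbolic saddle of a smooth planar system lies on a curve that is tangent to the stable eigenvector and consists of initial points converging to the saddle. Hence some trajectory with $\sin\varphi\ne0$ satisfies $(\varphi,\theta)\to(0,\pi)$.

Along this trajectory, $p<0$ at large times by (7), and hence at all times by Lemma 2. Suppose $w$ were opposite to $u$ at all times. Then $\omega\equiv0$ and $\theta\equiv\pi$, so $w$ would be parallel to $u^*$. By (3), this contradicts $\sin\varphi\ne0$. So $w$ is not opposite to $u$ at some time, and the pose at that time has the required properties. ∎
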